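\documentclass[a4paper,10pt,preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\spn}{Span}
\DeclareMathOperator{\stb}{Stab}
\DeclareMathOperator{\GL}{GL}
\newcommand{\Sp}{\mathscr{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\CSM}{\textsf{CoveringSetsMethod}}

\begin{document}

\title{A short proof that the covering sets method finds all optimal formulae for bilinear maps in a finite field}
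\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2017, Covanov introduced the covering sets method, a pruned search for
formulae evaluating a bilinear map over a finite field. Its input includes a
``stem'' of the map and tables of orbit representatives. His main theorem says
that, given these data, the method decides whether $r$ multiplications suffice
and finds the span of every formula made of $r$ independent products. We give a
shorter proof of this theorem, for every stem and every $r$. One row reduction
shows which products can be deleted from a formula, and one factorization in
the automorphism group shows that the search meets what is left. The argument
also covers the subroutine that builds the intermediate sets of the method.
\end{abstract}
\maketitle

\section{Introduction}

How many multiplications are needed to evaluate a given bilinear map? Karatsuba
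and Ofman~\cite{KO} multiply two linear polynomials with three instead of four,
and Strassen~\cite{Strassen} multiplies two $2\times2$ matrices with seven
instead of eight. Used recursively, such small formulae speed up large
products, which is a reason to look for all the best ones.

Over a finite field there are finitely many candidates, so a computer can in
principle list them. The underlying decision problem is
NP-complete~\cite{Hastad}, and even small instances require discarding most
candidates unseen. A lower bound or a classification obtained in this way rests
on a proof that nothing was lost.

\paragraph{\textbf{State of the art}}
Barbulescu, Detrey, Estibals and Zimmermann~\cite{BDEZ} represent a bilinear
map by the space $T$ spanned by its coordinates, and a formula by the space $V$
spanned by its products. If $\dim T=\ell$ and $\dim V=r$, they enumerate only
$r-\ell$ products, enough to generate $V$ together with $T$.
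Covanov~\cite{Covanov} enumerates instead spaces spanned by $r-\ell+k$ products
and containing $k$ prescribed elements of $T$. These spaces are read from
precomputed tables, up to automorphisms, and the prescribed elements come from
what he calls a stem of $T$. With this algorithm, \CSM, he classified over
$\mathbb{F}_2$ the optimal formulae for several maps, among them the short
product modulo $X^5$ and the product of $3\times2$ by $2\times3$ matrices. Its
correctness is his main theorem~\cite[Theorem~27]{Covanov}. Other exact methods
have appeared since, such as the search of Yang~\cite{Yang} and the certified
lower bounds of Wang~\cite{Wang}. We know of no proof of Covanov's theorem
other than the original one.

That proof works upwards from a complement of $T$ in $V$, which is built by
induction~\cite[Proposition~6]{Covanov}. A basis of the complement is completed
by rank-one forms. Each of these is split along the direct sum, and the
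components in $T$ are shown to be independent. Some components are added to the
complement, and the sum is shown to have a rank-one
basis~\cite[Proposition~23]{Covanov}. The result reaches the algorithm through
a notion of covering~\cite[Definition~20, Proposition~21]{Covanov} and a
separate correctness proof for a subroutine~\cite[Section~6.1]{Covanov}.

\paragraph{\textbf{Contributions}}
We prove the theorem (Theorem~\ref{thm:main} below) by working downwards from
$V$. The intermediate space is the same as Covanov's, but we obtain it by
deleting products from the given formula. Its rank-one basis and its dimension
are then evident, and the induction, the completion, the splitting and the two
verifications all disappear. We next locate this space in the search by writing
one automorphism as a product of three. This replaces the coverings and the
analysis of the subroutine; in particular, we never need representatives to be
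unique. The proof uses only Gaussian elimination and cosets, and no result
of~\cite{Covanov}. It concerns the algorithm: we do not redo the computations
that were carried out with it.

Both ingredients are known in other settings. Deleting products by linear
elimination is the substitution method of Pan~\cite{Pan}; see also Hopcroft and
Kerr~\cite{HK}. The echelon form that we use is also the starting point of
Yang's search~\cite[Section~3]{Yang}. If $T$ is viewed as a linear code,
following Brockett and Dobkin~\cite{BD}, then
Proposition~\ref{prop:delete} is the usual argument for Wei's generalized
Singleton bound~\cite{Wei}. Byrne, Neri, Ravagnani and
Sheekey~\cite[Section~6]{BNRS} give a numerical counterpart for tensor ranks.
The handling of cosets is standard in isomorph rejection~\cite{KOs}. Our
contribution is the observation that these two steps prove the whole theorem.

\paragraph{\textbf{Roadmap}}
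Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:main}, we
establish the deletion property, describe the algorithm and prove the theorem.

\section{Preliminaries}
\label{sec:prelim}

We follow the framework of~\cite{BDEZ,Covanov}.

\subsection{Problem statement}

Let $K$ be a finite field and let $E$ be the space of bilinear forms on
$K^m\times K^n$. The rank of a form is the rank of its matrix. Thus the forms
of rank one are the nonzero products $\alpha(\mathbf{a})\beta(\mathbf{b})$ of
two linear forms. Throughout, $T\subset E$ is a subspace of dimension $\ell$,
to be thought of as the span of the coordinates of a bilinear map.

\begin{notation}
For an integer $d$, let $\Sp_d$ be the set of $d$-dimensional subspaces of $E$
that have a basis of rank-one forms; it is empty if $d<0$ or $d>mn$. Let
$\Sp_d(T)$ be the set of its members that contain $T$.
\end{notation}

\begin{definition}[Rank of a subspace]
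The rank $R$ of $T$ is the least $d$ with $\Sp_d(T)\neq\emptyset$. The members
of $\Sp_R(T)$ are the optimal decompositions of $T$.
\end{definition}

The $mn$ forms $a_ib_j$ are a rank-one basis of $E$, and they can be used to
extend any free family one element at a time. Hence $R\leq mn$ and
\begin{equation}
\label{eq:range}
\Sp_r(T)\neq\emptyset\quad\Longleftrightarrow\quad R\leq r\leq mn.
\end{equation}

\subsection{Action of automorphisms}

The group $G=\GL(K^m)\times\GL(K^n)$ acts linearly on $E$ by
\[
(\Phi\circ(\mu,\nu))(\mathbf{a},\mathbf{b})=\Phi(\mu(\mathbf{a}),\nu(\mathbf{b})).
\]
This is a right action: $(\Phi\circ g)\circ g'=\Phi\circ gg'$. It multiplies
the matrix of a form on both sides by invertible matrices, so it preserves
ranks and permutes each $\Sp_d$. For a subset $X\subset E$, we put
$\stb(X)=\{g\in G\mid X\circ g=X\}$. We write $H=\stb(T)$; this group permutes
each $\Sp_d(T)$.

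\section{Finding all decompositions by deleting products}
\label{sec:main}

\subsection{Theoretical aspect}

\begin{proposition}[Deletion of products]
\label{prop:delete}
For every $V\in\Sp_r(T)$, there is a basis $\mathcal{B}$ of $T$ with the
following property: each subset $\A\subset\mathcal{B}$ lies in a space
$W\in\Sp_{r-\ell+\#\A}$ such that $T+W=V$.
\end{proposition}

\begin{proof}
Let $\psi_1,\ldots,\psi_r$ be a rank-one basis of $V$. Write a basis of $T$ in
these coordinates and put it in reduced row echelon form. After renumbering the
$\psi_j$ so that the pivots come first, we have a basis $\mathcal{B}$ of $T$ of
the shape
\[
t_j=\psi_j+\sum_{p>\ell}x_{j,p}\,\psi_p\qquad(1\leq j\leq\ell).
\]
Given $\A\subset\mathcal{B}$, delete the $\ell-\#\A$ forms $\psi_j$ with
$j\leq\ell$ and $t_j\notin\A$, and let $W$ be the span of the others. By the
displayed equation, $W$ contains $\A$ and $T+W$ contains every deleted form.
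\end{proof}

The basis $\mathcal{B}$ depends on the unknown space $V$. A stem is a way to
prepare for all bases at once.

\begin{definition}[Stem~{\cite[Definition~22]{Covanov}}]
\label{def:stem}
A finite collection $\{\F_i\}_i$ of free subsets of $T$ is a stem of $T$ if,
for every basis $\mathcal{B}$ of $T$, some subset $\A\subset\mathcal{B}$
satisfies $\spn(\A)\circ\tau=\spn(\F_i)$ for some $i$ and some $\tau\in H$.
\end{definition}

Covanov gives the name to the collection of the spaces $\spn(\F_i)$, and
supplies his algorithm with a basis $\F_i$ of each. We put $k_i=\#\F_i$ and
$d_i=r-\ell+k_i$.

\begin{example}[Short product modulo $X^3$]
Let $T$ be spanned by the coefficients
\[
c_0=a_0b_0,\qquad c_1=a_0b_1+a_1b_0,\qquad c_2=a_0b_2+a_1b_1+a_2b_0
\]
of $AB\bmod X^3$, and let $V\in\Sp_5(T)$ be spanned by
\[
\psi_1=a_0b_0,\quad\psi_2=(a_0+a_1)(b_0+b_1),\quad\psi_3=a_0b_2,\quad
\psi_4=a_1b_1,\quad\psi_5=a_2b_0.
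\]
Row reduction gives
\[
t_1=\psi_1=c_0,\qquad t_2=\psi_2-\psi_4=c_0+c_1,\qquad
t_3=\psi_3+\psi_4+\psi_5=c_2.
\]
For $\A=\{t_2,t_3\}$, we delete $\psi_1$ and keep
$W=\spn(\{\psi_2,\ldots,\psi_5\})$. The element $\tau\in H$ that multiplies $A$
by $1-X$ sends $\A$ to $\{c_1,c_2-c_1\}$. So $W\circ\tau$ is one of the members
of $\Sp_4$ that contain $\{c_1,c_2\}$, and $T+W\circ\tau=V\circ\tau$.
\end{example}

\subsection{The algorithm and its correctness}

Algorithm~\ref{alg:main} is~\cite[Algorithm~4]{Covanov}, with its
subroutine~\cite[Algorithm~5]{Covanov} written out on
Lines~\ref{l:start}--\ref{l:end}. All choices of representatives, and the
choice of $\sigma$, are arbitrary. On Line~\ref{l:trans}, being a left
transversal implies that every element of $\stb(\F_i)$ can be written
$\lambda h$ with $\lambda\in\mathcal{L}$ and $h\in H$.

\begin{algorithm}[ht]
\caption{\CSM\ (Covanov)}
\label{alg:main}
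\begin{algorithmic}[1]
\Require $T$, an integer $r$, a stem $\{\F_i\}_i$, and for each $i$ a set
$\mathcal{R}_i$ of representatives of $\Sp_{d_i}/G$
\Ensure A set $\Out$ of subspaces of $E$
\State $\mathcal{S}\gets\emptyset$
\For{each $i$}
  \State $\mathcal{Q}\gets\emptyset$ \label{l:start}
  \For{$U\in\mathcal{R}_i$}
    \State $\mathcal{P}\gets$ the $k_i$-element subsets of $U$ with the same
    list of ranks as $\F_i$
    \For{$P$ in a set of representatives of $\mathcal{P}/\stb(U)$} \label{l:reps}
      \State if $P\circ\sigma=\F_i$ for some $\sigma\in G$, choose one such
      $\sigma$ and add $U\circ\sigma$ to $\mathcal{Q}$ \label{l:sigma}
    \EndFor
  \EndFor \label{l:end}
  \State $\mathcal{L}\gets$ a left transversal of $H\cap\stb(\F_i)$ in
  $\stb(\F_i)$ \label{l:trans}
  \For{$Y\in\mathcal{Q}$, $\lambda\in\mathcal{L}$}
    \State if $T+Y\circ\lambda$ has a rank-one basis, add it to $\mathcal{S}$
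    \label{l:test}
  \EndFor
\EndFor
\State \Return $\Out=\{V\circ h\mid V\in\mathcal{S},\ h\in H\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~27]{Covanov}}]
\label{thm:main}
Let $K$ be a finite field, $T\subset E$ a subspace of rank $R$, and $r$ a
positive integer. For any stem of $T$ and any sets of representatives
$\mathcal{R}_i$, the output $\Out$ of Algorithm~\ref{alg:main} satisfies
\[
\Sp_r(T)\ \subset\ \Out\ \subset\ \bigcup_{s\leq r}\Sp_s(T).
\]
In particular, every element of $\Sp_r(T)$ is returned, and the algorithm
decides between $r<R$ and $R\leq r$: we have $R\leq r$ if and only if
$\Out\neq\emptyset$ or $r>mn$.
\end{theorem}

\begin{proof}
Let $V\in\Sp_r(T)$. Applying Definition~\ref{def:stem} to the basis of
Proposition~\ref{prop:delete}, we get an index $i$, a space $W\in\Sp_{d_i}$ and
$\tau\in H$ with $T+W=V$ and $\F_i\subset W\circ\tau$. Since $\Out$ is stable
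under $H$, we may replace $(V,W)$ by $(V\circ\tau,W\circ\tau)$ and assume that
$\F_i\subset W$.

Write $W=U\circ g$ with $U\in\mathcal{R}_i$ and $g\in G$. The set
$P=\F_i\circ g^{-1}$ belongs to $\mathcal{P}$. Changing $g$ to $ug$, with
$u\in\stb(U)$, changes $P$ to $P\circ u^{-1}$, so we may assume that $P$ is a
representative on Line~\ref{l:reps}. As $P\circ g=\F_i$, Line~\ref{l:sigma}
chooses some $\sigma$ and adds $U\circ\sigma$ to $\mathcal{Q}$. Now
$\sigma^{-1}g$ stabilizes $\F_i$, whence
\[
g=\sigma\lambda h\qquad\text{with }\lambda\in\mathcal{L},\ h\in H.
\]
Line~\ref{l:test} therefore examines $T+U\circ\sigma\lambda=V\circ h^{-1}$.
This space has a rank-one basis, so it is added to $\mathcal{S}$, and
$V\in\Out$.

Conversely, each space $Y\circ\lambda$ on Line~\ref{l:test} has dimension $d_i$
and contains the $k_i$ independent elements of $\F_i\subset T$. Thus
$\dim(T+Y\circ\lambda)\leq\ell+d_i-k_i=r$. A space that passes the test lies in
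$\Sp_s(T)$ for some $s\leq r$, and so do its images under $H$. The last
assertion follows from the two inclusions and~\eqref{eq:range}.
\end{proof}

\begin{remark}
If $r\leq R$, the two inclusions give $\Out=\Sp_r(T)$. For $r=R$, the output is
thus exactly the set of optimal decompositions. For $r>R$, it may also contain
smaller spaces: with $m=n=r=2$, $T=\spn(\{a_0b_0\})$ and the stem
$\{\emptyset\}$, it contains $T$ itself. For $r>mn$, the inequality $R\leq r$
holds in advance and $\Sp_r(T)$ is empty.
\end{remark}

\begin{remark}
Lines~\ref{l:start}--\ref{l:end} may be replaced by any procedure that returns
representatives $\mathcal{Q}$ of $\Sp_{d_i}(\spn(\F_i))/\stb(\F_i)$, which is
how~\cite[Algorithm~4]{Covanov} specifies this step. In that case
$W=Y\circ\lambda h$ with $Y\in\mathcal{Q}$, $\lambda\in\mathcal{L}$ and
$h\in H$ holds by definition, and the proof ends in the same way.
\end{remark}

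\section{Conclusions}

The covering sets method is exhaustive because a formula in echelon form can be
cut down to any subset of its rows, and a stem guarantees that one of these
subsets has been anticipated. The argument needs $K$ to be finite only so that
the search terminates. It needs $G$ only to act linearly on $E$ and to preserve
ranks. It therefore applies unchanged to a subgroup of $G$, or to the group
that also contains the transposition when $m=n$, provided that stems,
stabilizers and tables are all taken with respect to that group.

The proof says nothing about the cost of the search, nor about how to choose a
stem that makes it fast. These remain the practical difficulties of the method.

\end{document}
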